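# Zeroth-Order Steps Make Random Feature Mean-Shift Stable in Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Feature Mean-Shift (RFMS) clusters in linear time through two approximations. Random Fourier features replace the kernel density estimate, and a finite difference in a random direction replaces its gradient. Its known guarantees locate the modes but do not say which mode a point reaches. We show that the second approximation protects the algorithm against the first. For every dataset, and with small enough step size and smoothing parameter, a number of features **polynomial** in the dimension and the iteration count reproduces the trajectory distribution of zeroth-order mean-shift on the exact density. This holds for points whose initial density and mean-shift vector are not too small, and needs no Morse or separation assumption. With true gradient steps, reproducing the exact clusters can require **exponentially** many features, even in the plane. The upper bound follows from a shadowing theorem for the two-point method on any objective with Lipschitz gradient and Hessian. We also show that this method, started away from a critical point and with no added noise, visits an $\varepsilon$-second-order stationary point within $\tilde O(d/\varepsilon^2)$ iterations.

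## 1 Introduction

Mean-shift [2; 3] moves every data point uphill on a kernel density estimate (KDE) and groups the points that arrive at the same mode. An exact iteration takes quadratic time, so scalable implementations approximate the KDE. RFMS [1] uses $D$ random features, and its authors prove that nondegenerate modes move only slightly under this approximation.

The output of mean-shift, however, is a partition, and the partition depends on whole trajectories. Small errors can grow geometrically along a trajectory. The usual Grönwall argument therefore asks for exponentially many features in the number of iterations $T$. Added noise is a known cure for this sensitivity, but RFMS adds none. The noise of its random directional derivatives is proportional to the gradient, so it vanishes at the saddle points where trajectories separate.

We prove that this degenerate noise is enough. Our contributions are as follows:

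- **Shadowing**: Consider a smooth objective, a small step size and a start where the gradient is not too small. A two-point run with adversarial, inverse-polynomial errors can be coupled to stay close to an error-free run (Theorem 1).
- **Convergence**: Under these conditions, for an objective bounded above, the unperturbed two-point method visits an approximate second-order stationary point in $\tilde O(d/\varepsilon^2)$ iterations (Theorem 2). The best previous worst-case two-point bound we know is $\tilde O(d/\varepsilon^{2.5})$, with added perturbations [4].
- **Clustering**: Polynomially many features, independently of the size and diameter of the dataset, preserve the trajectory distribution of each point whose density and mean-shift vector are not too small (Theorem 3). Under a strict-saddle condition they preserve its cluster (Theorem 4).
- **Separation**: For gradient steps the exponential requirement is real. It occurs for a planar Morse KDE and points far from the basin boundary (Theorem 5).

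Our upper bounds compare RFMS with zeroth-order mean-shift on the exact KDE, whose labels are random. They do not assert agreement with deterministic mean-shift. We treat the non-blurring algorithm throughout.

## 2 Related Works

**Mean-shift:** Arias-Castro, Mason and Pelletier [5] bound the distance between gradient lines of a density and of its estimate. Later works prove consistency of hill-climbing methods [6] and bound the clustering risk under conditions on the basin boundaries [7]. These results depend on the particular landscape. Our Theorem 3 is uniform over datasets.

**Random Features:** Rahimi and Recht [8] prove uniform kernel approximation, and we reuse their covering argument. Ascent on a random feature density also appears in compressive clustering [9] and in associative memories [10], where trajectories are compared by a Grönwall-type estimate.

**Zeroth-Order Optimization:** Nesterov and Spokoiny [11] show that the two-point method finds first-order stationary points. Gradient descent can need exponential time to pass saddles [12], and Jin et al. [13] repair this with random perturbations. We borrow their ideas of a thin stuck region and of comparing two runs. With perturbations and about $d$ evaluations per step, second-order stationary points cost $\tilde O(d/\varepsilon^2)$ evaluations [14], or $\tilde O(d/\varepsilon^{7/4})$ with acceleration [15]. Ren, Tang and Li [4] need only two evaluations per step, but still add isotropic noise.

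**Shadowing:** Classical shadowing relies on hyperbolicity, as does its use in optimization [16]. Nondegenerate noise is known to make dynamics insensitive to precision [17], and absorbing a small displacement into the next random step is the one-shot coupling of Roberts and Rosenthal [18]. The new difficulty here is that the noise vanishes on the critical set.

## 3 Notation and Preliminaries

Let $a_1,\dots,a_n\in\mathbb R^d$ be the data, scaled so that the bandwidth is 1. With independent frequencies $\omega_k\sim\mathcal N(0,I_d)$, the KDE and its random feature estimate are

$$f(x)=\frac1n\sum_{i}e^{-\|x-a_i\|^2/2},\qquad \hat f(x)=\frac1{nD}\sum_{k=1}^D\sum_i\cos\big(\omega_k\cdot(x-a_i)\big).$$

*First-order mean-shift* is the update $x\mapsto x+\eta\nabla f(x)/f(x)$, and $\eta=1$ is the classical algorithm. *First-order RFMS* replaces $f$ by $\hat f$. RFMS itself draws a fresh $u_t\sim\mathcal N(0,I_d)$ for each point and iteration, and sets

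$$y_{t+1}=y_t+\eta\,\frac{\hat f(y_t+\mu u_t)-\hat f(y_t)}{\mu\,\hat f(y_t)}\,u_t. \tag{1}$$

An *orbit* of a function $F$ is the Markov chain

$$x_{t+1}=x_t+\eta\,\big(u_t\cdot\nabla F(x_t)\big)\,u_t. \tag{2}$$

For $F=\log f$ we call it *exact zeroth-order mean-shift*. It is (1) with $D\to\infty$ and $\mu\to0$.

We call $F$ *normalized* if $\|\nabla^2F\|\le1$ and $\nabla^2F$ is 1-Lipschitz in operator norm. Any function with Lipschitz gradient and Hessian can be rescaled to this form. A direction $u$ is *moderate* if $\eta\|u\|^2\le1/8$.

A *$\delta$-pseudo-orbit* is an adapted sequence $(y_t)$, driven by standard Gaussian directions $u_t$ independent of the past, such that

$$\big\|y_{t+1}-y_t-\eta\,(u_t\cdot\nabla F(y_t))\,u_t\big\|\le\delta\quad\text{whenever $u_t$ is moderate.}$$

The error may depend arbitrarily on $u_t$ and on the past. For example, forward differences of a normalized $F$ give a pseudo-orbit with $\delta=\mu/\sqrt\eta$.

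The letters $c$ and $C$ denote sufficiently small and large absolute constants, which may change between occurrences. The notation $\tilde O$ hides logarithmic factors.

## 4 Shadowing and Convergence Bounds

**Shadowing:** Our main theorem says that a run with errors is, with high probability, close to an error-free run driven by other directions.

**Theorem 1** *Let $F$ be normalized, $\varepsilon,\gamma\in(0,\frac12)$, $T\ge1$ and $\|\nabla F(x_0)\|\ge\gamma$. Suppose*

$$\eta\le\frac{c}{d\log(2T/\varepsilon)},\qquad \delta\le\frac{c\,\gamma\varepsilon^4\eta^2}{d\,T^9}.$$

*Then every $\delta$-pseudo-orbit $(y_t)$ from $x_0$ can be coupled with an orbit $(x_t)$ from $x_0$ so that, with probability at least $1-\varepsilon$, the first $T$ directions of both are moderate and*

$$\max_{t\le T}\|y_t-x_t\|\le\varepsilon.$$

*(See Appendix C for the proof.)*

While the gradient is not tiny, each step is random enough to absorb the previous error. The central point is that the gradient is unlikely to become tiny near a saddle. To get there, the orbit must hit a thin set at an earlier time, when its noise was much larger than the width of that set. So the noise dies only where there is almost no positive curvature, and there both runs stall.

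**Convergence without perturbations:** The same fact lets the method's own noise replace the perturbations used in earlier work.

**Theorem 2** *Let $F$ be normalized, $\varepsilon,\gamma,p\in(0,\frac12)$, $\|\nabla F(x_0)\|\ge\gamma$ and $\sup F-F(x_0)\le\Delta$, where $\Delta\ge1$. For $\eta\in(0,1)$ put*

$$\iota=C\log\frac{d\Delta}{\varepsilon\gamma p\eta},\qquad T_0=\Big\lceil\frac{C\Delta\iota^5}{\eta\varepsilon^2}\Big\rceil,$$

*and suppose $\eta\le1/(d\iota)$. With probability at least $1-p$, the orbit has an iterate $t\le T_0$ with*

$$\|\nabla F(x_t)\|\le\varepsilon\quad\text{and}\quad\lambda_{\max}(\nabla^2F(x_t))\le\sqrt\varepsilon.$$

*The same holds for every $\delta$-pseudo-orbit, with $2p$, $2\varepsilon$ and $2\sqrt\varepsilon$, if $\delta\le c\gamma(\varepsilon p)^4\eta^2/(dT_0^9)$. (See Appendix D for the proof.)*

With $\eta=\tilde\Theta(1/d)$ and an inverse-polynomial $\mu$, the ordinary forward-difference method thus uses $\tilde O(d\Delta/\varepsilon^2)$ evaluations. This count depends only logarithmically on $\gamma$.

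## 5 Feature Bounds for Clustering

**Trajectory stability:** Call a data point $a_i$ *eligible* if $f(a_i)\ge\tau$ and $\|\nabla\log f(a_i)\|\ge\gamma$.

**Theorem 3** *Take any dataset, $\tau,\gamma,\varepsilon\in(0,\frac12)$ and $T\ge1$. Put $\delta=c\gamma\varepsilon^4\eta^2/(dT^9)$ and suppose*

$$\eta\le\frac{c}{d\log(1/\tau)\log(2T/\varepsilon)},\qquad 0<\mu\le\frac{\tau\delta\sqrt\eta}{d},\qquad D\ge\frac{Cd}{(\tau\delta)^2}\log\frac d{\tau\delta}.$$

*Run RFMS and exact zeroth-order mean-shift from all data points. The two algorithms can be coupled so that, for each eligible point, with probability at least $1-\varepsilon$ its two trajectories stay within $\varepsilon$ of each other up to time $T$. (See Appendix E for the proof.)*

In expectation, at most an $\varepsilon$ fraction of the eligible points is affected. The KDE may have degenerate critical points, and $\hat f$ may have spurious modes.

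**Cluster stability:** For the runs to end at modes we need a condition on the landscape. Every Morse KDE satisfies the following one for some $\kappa>0$, since $\{f\ge\tau\}$ is compact.

**Theorem 4** *Let $0<\varepsilon\le\kappa<\frac12$ and $\tau,\gamma\in(0,\frac12)$. Suppose that $|\lambda_{\max}(\nabla^2\log f)|\ge\kappa$ wherever $f\ge\tau$ and $\|\nabla\log f\|\le\kappa$. There are choices*

$$\eta=\tilde\Theta(1/d),\qquad T=\tilde O\big(d/(\kappa\varepsilon)^2\big),\qquad D,\ 1/\mu=\mathrm{poly}(d,1/\tau,1/\gamma,1/\varepsilon)$$

*for which the following holds under the coupling of Theorem 3. For each eligible point, with probability at least $1-2\varepsilon$, both runs end within $2\varepsilon$ of the same mode of $f$. (See Appendix F for the proof.)*

**Gradient steps need exponentially many features:** No analogue of these theorems holds for first-order RFMS.

**Theorem 5** *For every large $D$ there is a planar dataset of $O(\log^2D)$ points with the following properties, for every $\eta\in[1/\log D,1]$.*

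1. *The KDE is a Morse function with two modes and one saddle. The basins of the modes are the open upper and lower half-planes.*
2. *Each location $x^\pm=(0,\pm\frac14)$ carries more than $\frac1{12}$ of the data and is eligible with $\tau=\frac1{12}$, $\gamma=\frac18$.*
3. *First-order mean-shift sends $x^+$ and $x^-$ to different modes. With probability $1-o(1)$ as $D\to\infty$, first-order RFMS with $D$ features sends them to the same point. On this event all four runs are within $0.01$ of their limits after $O(\eta^{-1}\log D)$ iterations.*

*(See Appendix G for the proof.)*

So for fixed $\eta$, every $D$ between a large constant and $e^{c\eta T}$ fails on some dataset within $T$ iterations. For the same two locations and horizon, with $\eta=1/\log D$ and fixed $\varepsilon$, Theorem 3 needs only $\mathrm{polylog}(D)$ features.

## 6 Conclusion

Accurate modes do not imply accurate clusters: with gradient steps, the clusters can need exponentially many random features. The zeroth-order step, introduced in RFMS to save computation, removes this sensitivity at the level of distributions. The mechanism is not specific to kernel densities. It applies to the two-point method on any objective with Lipschitz gradient and Hessian.

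## A Limitation & Future Work

The exponents in Theorems 1 and 3 are large and not optimized. They separate polynomial from exponential growth and are not a practical rule for choosing $D$. The coupling changes the directions, so two runs with the same random seed need not agree. Some condition on the initial gradient is necessary, because an orbit started at a saddle never moves. Theorem 5 concerns independent Monte Carlo frequencies and says nothing about quadrature features. The blurring algorithm remains open.

## B Auxiliary Lemmas

Here $F$ is normalized and $g_t=\nabla F(x_t)$. For a moderate direction, (2) and Taylor's theorem give

$$\|x_{t+1}-x_t\|\le\tfrac18\|g_t\|,\qquad F(x_{t+1})\ge F(x_t)+\tfrac\eta2(u_t\cdot g_t)^2. \tag{3}$$

Since $\mathbb Ee^{\|u\|^2/4}=2^{d/2}$,

$$\Pr(u\text{ is not moderate})\le2^{d/2}e^{-1/(32\eta)}. \tag{4}$$

**Lemma 1 (one step is spread out)** *Let $g\ne0$, $V=(u\cdot g)u$, $w>0$, and let $e$ be a unit vector. Let $S$ be a Borel set that meets every line parallel to $e$ in a set of diameter at most $w$. Then both $\Pr(V\in S)$ and the total variation distance between $V$ and $V+we$ are at most $C(\sqrt d\,w/\|g\|)^{1/2}$.*

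*Proof.* Scale and rotate so that $g$ is the first basis vector. Then $V_1=u_1^2$, and given $V_1$ the other coordinates are independent $\mathcal N(0,V_1)$. So $V$ has density

$$q(v)=(2\pi v_1)^{-d/2}e^{-\|v\|^2/(2v_1)}\quad(v_1>0),\qquad \partial_e\log q(V)=-\frac{e\cdot u}{u_1}+e_1\frac{\|u\|^2-d}{2u_1^2}.$$

Put $\alpha=(\sqrt d\,w)^{1/2}$, which we may assume is less than 1. Let $\chi(v_1)$ be 0 below $\alpha^2$, be 1 above $2\alpha^2$, and be linear in between. The function $(1-\chi)q$ has mass at most $2\alpha$.

Given $u_1$, the mean of $|\|u\|^2-d|$ is at most $u_1^2+1+\sqrt{2d}$. Also $\mathbb E[u_1^{-2};|u_1|\ge\alpha]\le1/\alpha$ and $\int|\chi'|q\le2/\alpha$. Hence $\|\partial_e(\chi q)\|_1\le C\sqrt d/\alpha$.

Translation by $we$ changes $\chi q$ by at most $w\|\partial_e(\chi q)\|_1\le C\alpha$ in $L^1$. The same quantity bounds $\int_S\chi q$, because on each line the supremum of $\chi q$ is at most the integral of $|\partial_e(\chi q)|$. ∎

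**Lemma 2 (few starts reach a saddle)** *Let $\|\nabla^2F-H\|\le\zeta=1/(16T)$ on a ball, where $H$ is symmetric, $\|H\|\le1$ and $He=\lambda e$ with $\|e\|=1$, $\lambda\ge1/T$. Two sequences follow (2) for $m\le T$ steps with the same moderate directions. Suppose they start $we$ apart, stay in the ball, and both end with gradient norm at most $r$. Then $|w|\le16Tr$.*

*Proof.* Let $z_k$ be their difference and $H_k$ the average Hessian on the segment joining them. Put

$$\alpha_k=u_k\cdot H_kz_k,\qquad\beta_k=u_k\cdot(H_k-H)z_k,\qquad Q_k=z_k^\top Hz_k.$$

Then $z_{k+1}=z_k+\eta\alpha_ku_k$, and

$$Q_{k+1}-Q_k=2\eta\alpha_k(\alpha_k-\beta_k)+\eta^2\alpha_k^2\,u_k^\top Hu_k\ge\eta\big(\tfrac12\alpha_k^2-2\beta_k^2\big).$$

Let $A=\eta\sum\alpha_k^2$ and $Z=\max\|z_k\|$. Cauchy–Schwarz gives $Z\le|w|+\sqrt{TA}$, so $\lambda w^2+A/2\ge Z^2/(4T)$. Since $\eta\beta_k^2\le\zeta^2Z^2$, summing yields

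$$Q_m\ge\frac{Z^2}{4T}-2T\zeta^2Z^2.$$

On the other hand $\|H_mz_m\|\le2r$, so $Q_m\le2rZ+\zeta Z^2$. As $2T\zeta^2+\zeta\le1/(8T)$, we obtain $|w|\le Z\le16Tr$. ∎

For the next lemma, fix a small absolute constant $c_1$ and put

$$r=\frac{c_1\gamma\varepsilon^2\eta}{\sqrt d\,T^7}. \tag{5}$$

**Lemma 3 (the noise does not die at saddles)** *Let $\|g_0\|\ge\gamma$. The probability that $u_0,\dots,u_{T-1}$ are moderate and some $t\le T$ has both $\|g_t\|\le r$ and $\lambda_{\max}(\nabla^2F(x_t))\ge2/T$ is at most $\varepsilon/4$.*

*Proof.* Put $\rho=\gamma/(16T^2)>r$. Given such a $t$, let $s<t$ be the last time with $\|g_s\|\ge\rho$. By (3), $\|g_s\|\le\frac87\|g_{s+1}\|<\frac87\rho$. Therefore $x_s,\dots,x_t$ lie in the ball of radius $T\rho\le1/(16T)$ around $x_s$. In particular $H=\nabla^2F(x_s)$ has top eigenvalue at least $1/T$. Let $e$ be a corresponding unit eigenvector.

Fix $(s,t)$ and condition on all directions except $u_s$. This determines $x_s$, $H$ and $e$. It also determines the set $S$ of values of $x_{s+1}$ from which the sequence stays in the ball and has $\|g_t\|\le r$. By Lemma 2, the sections of $S$ along $e$ have diameter at most $16Tr$. Lemma 1 and a union bound over $(s,t)$ bound the probability by

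$$CT^2\Big(\frac{\sqrt d\,Tr}{\eta\rho}\Big)^{1/2}\le C\sqrt{c_1}\,\varepsilon.\qquad∎$$

**Lemma 4 (stalling)** *Suppose $\|\nabla F(x)\|\le r\le1/(2T^2)$, $\lambda_{\max}(\nabla^2F(x))\le2/T$ and $\delta\le r/(30T)$. A $\delta$-pseudo-orbit with moderate directions that starts within $2\delta$ of $x$ stays within $2Tr$ of $x$ for $T$ steps.*

*Proof.* Otherwise let $y_m$ be the first iterate with $Z=\|y_m-x\|>2Tr$. By (3), the path up to this time, including its error segments, stays within $4Tr\le2/T$ of $x$. The gradient there has norm at most $3Z$. The initial offset and the errors have total length at most $3T\delta\le Z/20$.

Let $A=\eta\sum_{k<m}(u_k\cdot\nabla F(y_k))^2$. Cauchy–Schwarz gives $Z-3T\delta\le\sqrt{TA/8}$, so $A/2\ge3Z^2/T$. Comparing (3) with the Taylor expansion at $x$ gives

$$\frac{3Z^2}T-9ZT\delta\le F(y_m)-F(x)\le rZ+\frac{Z^2}T+\frac{Z^3}6.$$

Since $Z\le2/T$, this forces $Z\le Tr$, a contradiction. ∎

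## C Proof of Theorem 1

*Proof.* Take $r$ from (5). We construct the directions $u'_t$ of the orbit one at a time.

Suppose that $\|x_t-y_t\|\le2\delta$ and $\|\nabla F(x_t)\|>r$. Then $g=\nabla F(y_t)$ has norm at least $r/2$. By Lemma 1 and maximal coupling, we can use $u_t$ and fresh randomness to draw $u'_t$, standard Gaussian given the past, such that

$$x_t+\eta(u'_t\cdot g)u'_t=y_t+\eta(u_t\cdot g)u_t \tag{6}$$

fails with conditional probability at most $C(\sqrt d\,\delta/(\eta r))^{1/2}\le\varepsilon/(4T)$. In all other cases set $u'_t=u_t$. The $u'_t$ are independent standard Gaussians, so they drive an orbit $(x_t)$.

If (6) holds and both directions are moderate, then

$$\|x_{t+1}-y_{t+1}\|\le\eta\|u'_t\|^2\,\|\nabla F(x_t)-g\|+\delta\le2\delta.$$

Discard three events: some direction is not moderate, (6) fails when attempted, or the event of Lemma 3 occurs. By (4) and the bounds above, each has probability at most $\varepsilon/4$.

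On the remaining event, $\|x_t-y_t\|\le2\delta$ up to and including the first time $\theta$ with $\|\nabla F(x_\theta)\|\le r$. If $\theta<T$, then $\lambda_{\max}(\nabla^2F(x_\theta))<2/T$. Lemma 4 keeps both sequences within $2Tr$ of $x_\theta$ until time $T$. Finally, $4Tr\le\varepsilon$. ∎

## D Proof of Theorem 2

*Proof.* Take $r$ from (5) with $T=T_0$ and with $p$ in place of $\varepsilon$. Put $w=c\eta r/\sqrt d$. The constant in $T_0$ is fixed by the estimates below, which do not involve the constant in $\iota$. Since

$$\log(9/w)\le C\log\frac{d\Delta}{\varepsilon\gamma p\eta}+35\log\iota,$$

we may then choose the constant in $\iota$ so that $we^\iota\ge9$. Put $\beta=\eta(d+2)\le3/\iota\le1/2$.

**Movement implies ascent.** From $\mathbb E[(u\cdot v)^2\|u\|^2]=(d+2)\|v\|^2$ we get

$$\mathbb E[F(x_{t+1})-F(x_t)\mid x_t]\ge\tfrac\eta2\|g_t\|^2. \tag{7}$$

The displacement of the orbit is $\eta\sum g_t$ plus a martingale whose increments have conditional second moment $\eta^2(d+1)\|g_t\|^2$. By Cauchy–Schwarz, Doob's inequality and (7), for any starting point $x$ and $\eta K\ge1$,

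$$\mathbb E\max_{k\le K+1}\|x_k-x\|^2\le C\eta K\,\big(\mathbb EF(x_{K+1})-F(x)\big). \tag{8}$$

**Saddles force movement.** Suppose $\|\nabla F(x)\|>r$ and $H=\nabla^2F(x)$ has top eigenvalue $\lambda>\sqrt\varepsilon$, with unit eigenvector $e$. Put $K=\lceil2\iota/(\eta\lambda)\rceil$ and $\zeta=c_2\lambda/\iota$, with $c_2\le1$ chosen below.

By Lemma 1 we can couple two orbits from $x$ so that, with probability at least $1/2$, their first iterates differ by $we$. Condition on this event and use common directions afterwards. Define

$$z_0=we,\qquad z_{k+1}=z_k+\eta\,u_ku_k^\top H_kz_k.$$

Here $H_k$ is the average Hessian between the two orbits until one of them leaves the ball $B(x,\zeta)$, and $H_k=H$ from then on. Thus $\|H_k-H\|\le\zeta$, and $z_k$ is the difference of the orbits until that exit. With $Q_k=z_k^\top Hz_k$, conditionally on the past,

$$\mathbb E\|z_{k+1}\|^2\le(1+2\eta(\lambda+\zeta))\|z_k\|^2+\eta\beta\|H_kz_k\|^2,$$

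$$\mathbb EQ_{k+1}-Q_k\ge2\eta\,Hz_k\cdot H_kz_k-\eta\beta\|H_kz_k\|^2\ge\eta\|H_kz_k\|^2-2\eta\zeta^2\|z_k\|^2.$$

Hence $N_k=\|z_k\|^2-\beta Q_k$, which is at least $(1-\beta)\|z_k\|^2$, satisfies

$$\mathbb EN_{k+1}\le\Big(1+\frac{2\eta(\lambda+2\zeta)}{1-\beta}\Big)\mathbb EN_k.$$

Put $W_k=w(1+\eta\lambda)^k$. Since $\eta\lambda K\le3\iota$ and $\beta,\eta,\zeta/\lambda\le3/\iota$, we get $\mathbb E\|z_k\|^2\le C_0W_k^2$ for $k\le K$, with $C_0$ independent of $c_2$. Next,

$$\mathbb E[e\cdot z_{k+1}]\ge(1+\eta\lambda)\,\mathbb E[e\cdot z_k]-\eta\zeta\sqrt{C_0}\,W_k.$$

So $\mathbb E[e\cdot z_K]\ge(1-3c_2\sqrt{C_0})W_K\ge W_K/2$ for small $c_2$. By the Paley–Zygmund inequality, with constant probability

$$\|z_K\|\ge W_K/4\ge we^\iota/4>2\zeta,$$

and then one of the orbits has left the ball. The two orbits have the same unconditional law, so each leaves with constant probability. Now (8) gives

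$$\mathbb EF(x_{K+1})-F(x)\ge\frac{c\zeta^2}{\eta K}\ge(K+1)\,\frac{c\,\eta\varepsilon^2}{\iota^4}. \tag{9}$$

**Counting steps.** Let $\mathcal S$ be the set of points that satisfy the conclusion or have gradient norm at most $r$. Outside $\mathcal S$, run a block of one step if the gradient norm exceeds $\varepsilon$, and a block of $K+1$ steps otherwise. By (7) and (9), each block gains at least $c\eta\varepsilon^2/\iota^4$ per step in expectation. So from any point with $F\ge F(x_0)$, the expected hitting time of $\mathcal S$ is at most $T_1=\lceil C\Delta\iota^4/(\eta\varepsilon^2)\rceil$.

By (4), the first $T_0$ directions are moderate with probability at least $1-p/4$, and then $F$ never decreases. Apply Markov's inequality on $\lceil\iota\rceil$ successive stretches of length $2T_1$. The orbit hits $\mathcal S$ by time $T_0$, with moderate directions, with probability at least $1-p/2$.

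If the gradient norm at the hit is at most $r\le\varepsilon$, then Lemma 3 gives $\lambda_{\max}<2/T_0\le\sqrt\varepsilon$ outside an event of probability $p/4$. This proves the claim for orbits. The claim for pseudo-orbits follows from Theorem 1 with accuracy $\varepsilon p$. ∎

## E Proof of Theorem 3

*Proof.* **Normalization.** Given $x$, draw a data point $a$ with weight proportional to $e^{-\|x-a\|^2/2}$. The first three derivatives of $\log f$ are $\mathbb Ea-x$, $\mathrm{Cov}(a)-I$ and the third central moment of $a$. Moreover $\mathbb Ee^{\|a-x\|^2/2}=1/f(x)$. With $\Lambda=\log(1/\tau)$, it follows that

$$\|\nabla^k\log f\|\le C\Lambda^{k/2}\quad\text{on }\{f\ge\tau^3\},\qquad k=1,2,3.$$

Fix a smooth nondecreasing $\Theta$ that is the identity on $[-2,\infty)$ and constant on $(-\infty,-3]$. For $\ell=C\sqrt\Lambda\ge1$, the function

$$F(x)=\Lambda\,\Theta\big(\Lambda^{-1}\log f(x/\ell)\big)$$

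is normalized and has $\|\nabla F\|\le1$. On $\{f\ge\tau/2\}$, multiplying positions by $\ell$ turns exact zeroth-order mean-shift into the orbit of $F$ with step size $\eta\ell^2$. Moderate directions now refer to this step size.

**Feature error.** Fix an eligible point $a_i$ and put $\xi=\tau\delta/2$. With probability at least $1-\varepsilon/2$,

$$\|\nabla^2\hat f\|\le2d\ \text{ everywhere},\qquad|\hat f-f|,\ \|\nabla\hat f-\nabla f\|\le\xi\ \text{ on }B(a_i,T+1). \tag{10}$$

Indeed, Chebyshev's inequality gives $D^{-1}\sum\|\omega_k\|^2\le2d$ outside an event of probability $2/D$. This bounds the first two derivatives of $\hat f$. At a fixed point, the contribution of one feature is bounded by 1, and its derivative along a unit vector $v$ by $|\omega_k\cdot v|$. Both are sub-Gaussian and unbiased. A union bound over a $c\xi/d$-net of the ball and a $\frac12$-net of the unit sphere leaves failure probability $(CTd/\xi)^de^{-cD\xi^2}\le\varepsilon/4$.

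Condition on features satisfying (10), and let $\mathcal K=B(a_i,T+1)\cap\{f\ge\tau/2\}$. On $\mathcal K$ we have $\hat f\ge\tau/4$ and $\|\nabla\log f\|\le\ell$. For moderate $u$, the steps (1) and (2) from a point of $\mathcal K$ therefore differ, after scaling, by at most

$$\ell\eta\|u\|^2\cdot\frac4\tau\big(\mu d\|u\|+(1+\ell)\xi\big)\le\frac{\mu d}{2\tau\sqrt\eta}+\frac\xi\tau\le\delta.$$

**Coupling.** Modify RFMS to take error-free steps for $F$ whenever it is outside $\mathcal K$. The result is a $\delta$-pseudo-orbit of $F$. Apply Theorem 1 with parameters $\varepsilon/2$, $\gamma/\ell$ and $\eta\ell^2$.

On its good event, (3) shows that the orbit, in the original coordinates, stays in $\{f\ge\tau\}\cap B(a_i,T)$. Since $\|\nabla F\|\le1$, the pseudo-orbit then never leaves $\mathcal K$. So the two sequences are exact zeroth-order mean-shift and unmodified RFMS.

If (10) fails, couple the runs independently. Given the features, perform this construction independently for all data points, using independent runs for the ineligible ones. Each algorithm then has its correct joint law. ∎

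## F Proof of Theorem 4

*Proof.* Use $F$ and $\ell$ from Appendix E. Put $\kappa'=\kappa/\ell^2$ and $\varepsilon_1=\kappa'\min(\varepsilon,\kappa')/32$. Apply Theorem 2 to $F$ with accuracy $\varepsilon_1$, $p=\varepsilon$ and $\Delta=1+\Lambda$, and let $T=T_0$. Some $\eta=\tilde\Theta(1/d)$ meets the step conditions of Theorems 2 and 3. Choose $D$ and $\mu$ by Theorem 3.

With probability at least $1-2\varepsilon$, the good event of Appendix E holds and the orbit visits a point $x$ with $\|\nabla F(x)\|\le\varepsilon_1$ and top Hessian eigenvalue at most $\sqrt{\varepsilon_1}<\kappa'$. By hypothesis this eigenvalue is then at most $-\kappa'$. So $F$ is $\kappa'/2$-strongly concave on $B(x,\kappa'/2)$.

Every point of this ball with $F\ge F(x)$ lies within $4\varepsilon_1/\kappa'\le\kappa'/8$ of $x$. Hence the ball contains a unique mode, within that distance of $x$. By (3), later steps do not decrease $F$ and are too short to leave the ball. The orbit thus ends within $8\varepsilon_1/\kappa'\le\varepsilon$ of the mode, and RFMS ends within $2\varepsilon$. Undoing the scaling only shrinks these distances. ∎

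## G Proof of Theorem 5

*Proof.* The two trajectories pass through a slow bottleneck that squeezes them together. They then meet a saddle, where the feature error chooses their common direction.

**The dataset.** Put mass $w/2$ at each of $(0,\pm\frac14)$ and mass $(1-w)/2$ at each of $(\frac52,\pm\frac32)$. Write points as $(z,y)$. The map $m=\mathrm{id}+\nabla\log f$ has components

$$m_1=\tfrac52P,\qquad m_2=\tfrac14(1-P)\tanh\tfrac y4+\tfrac32P\tanh\tfrac{3y}2.$$

Here $P$ is the relative kernel weight of the right pair:

$$P=\frac1{1+4\exp\big(\frac52(\frac12-z)-\psi(y)-\nu\big)},\qquad\psi(y)=\log\frac{\cosh(3y/2)}{\cosh(y/4)}\in\big[0,\tfrac98y^2\big],$$

with $\nu=\log\frac{4(1-w)}w-\frac{95}{32}$. The value $\nu=0$ corresponds to $w=0.170\ldots$. With $O(\log^2D)$ points we can arrange $\nu\in[\nu_0,2\nu_0]$, where $\nu_0=c/\log^2D$. We use three facts.

(a) For $0\le z\le2.1$ we have $m_1-z\ge c(\nu+(z-\frac12)^2)$. At $\nu=y=0$ the left side is first strictly convex and then concave, has a double zero at $\frac12$, and is positive at $2.1$. It increases with $\nu$ and $\psi$ at a rate bounded below. Also $m_1>z$ for $z<0$.

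(b) For $z\ge2$ we have $P\ge0.913$. Hence $m_1\ge2.28$, $\partial_zm_1\le\frac12$, and $m_2\ge1.2\min(y,1)$ for $y\ge0$.

(c) On the quadrant $z\ge2$, $y\ge1$, the left pair has weight at most $0.04$ and the lower right point has weight at most $0.048$. The Jacobian of $m$ is the weighted covariance, whose trace is at most $0.04\cdot9.32+0.048\cdot9<0.81$. So $m$ is a contraction of this quadrant.

These facts and mirror symmetry give item 1.

**The exact run.** Start at $(0,\frac14)$ and put $s=\frac12-z$. Suppose $s\ge\sqrt\nu$ and $y^2\le s/2$, as holds initially. Then $s'=s-\frac25(\psi+\nu)\ge0.57s$, so $P\le\frac15$ and $m_2\le y/2$. This gives item 2. The inequality $e^x\ge1+x$ also gives

$$\tfrac12-m_1\ge\frac{s'}{1+2s'}\ge\max\big(0.28s,\ s-\tfrac12y^2-3s^2\big).$$

Thus $s_{t+1}\ge(1-0.72\eta)s_t$ and $y_{t+1}^2\le(1-0.75\eta)y_t^2$. So $y_t^2/s_t$ shrinks by a factor $1-0.03\eta$ at each step, and

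$$\frac1{s_{t+1}}-\frac1{s_t}\le4\eta\Big(\frac{y_t^2}{2s_t}\cdot\frac1{s_t}+3\Big).$$

It follows that $1/s_t\le C(1+\eta t)$. Put $t_0=\lceil3\eta^{-1}\log D\rceil$. If the constant in $\nu_0$ is small, our two suppositions persist until time $2t_0$, and $y_{t_0}\le1/D$.

Let $t_1$ be the first time with $z_t\ge2.1$. By (a), the run spends $O(2^j/\eta)$ steps with $|z-\frac12|\in[2^{-j},2^{1-j}]$, and $O(1/(\eta\sqrt\nu))$ steps with $|z-\frac12|\le\sqrt\nu$. Therefore

$$\eta t_1=O(\log D),\qquad\sum_{t<t_1}\eta\,|z_t-\tfrac12|=O(\log\log D). \tag{11}$$

After time $t_0$ we have $m_2\le\frac23y$ while $z\le0.6$, and only $O(1/\eta)$ further steps precede $t_1$. So $y_t=O(1/D)$ on $[t_0,t_1]$ and $\sum_{t<t_1}\eta y_t=O(1)$. Also $m_2\ge y/17$ along the run, so $y_{t_1}\ge D^{-C}$. By (b) and (c), the run comes within $0.01$ of the upper mode in $O(\eta^{-1}\log D)$ steps. The run from $x^-$ is its mirror image.

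**The runs with features.** Let $\xi$ denote any bound of the form $D^{-1/2}(\log D)^{O(1)}$. Each derivative of $\hat f-f$ has mean zero and variance $O(1/D)$. By Sobolev embedding and Markov's inequality, with probability $1-o(1)$ we have $\|\hat f-f\|_{C^2}\le\xi$ on the box $[-1,3]\times[-2,2]$. Then $E=\nabla\log\hat f-\nabla\log f$ has $C^1$ norm at most $\xi$, and first-order RFMS preserves the box.

At $(\frac12,0)$ with $\nu=0$, the Jacobian of $m$ is $\mathrm{diag}(1,\frac12)$. So one step near $(z,y)$ expands distances by a factor at most $1+C\eta(|z-\frac12|+|y|+\nu)$. By (11), the product of these factors up to time $t_1$ is $(\log D)^{O(1)}$. Both runs with features thus stay within $\xi$ of their exact counterparts until $t_1$.

Let $(\bar z_t,0)$, $t\ge t_0$, be the exact run started at $(z_{t_0},0)$. Let $(\tilde z_t,\tilde y_t)$ be either run with features, and let $\theta>t_1$ be the first time after $t_0$ with $|\tilde y_t|>D^{-0.4}$. Before $\theta$ we have $|\tilde z_t-\bar z_t|\le\xi$, by the product bound up to $t_1$ and by (b) afterwards. Taylor expansion gives

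$$\tilde y_{t+1}=\alpha_t\tilde y_t+\eta E_2(\bar z_t,0)+O(\eta D^{-0.8}),\qquad\alpha_t=1-\eta+\eta\,\partial_ym_2(\bar z_t,0)>0.$$

Here $\alpha_t\le1-\eta/3$ for $t<2t_0$, and $\alpha_t\ge1+\eta$ for $t\ge t_1$. Define the deterministic quantities

$$\Pi_t=\prod_{t_0\le j<t}\alpha_j,\qquad W_j=\frac\eta{\Pi_{j+1}},\qquad M=\sum_{j\ge t_0}W_j.$$

Then $M\ge\eta D$, and $\Pi_t\sum_{j\ge t}W_j\le1$ for $t\ge t_1$. Solving the recursion yields, for $t_1\le t\le\theta$,

$$\tilde y_t=\Pi_tM\big(X+O(D^{-0.8})\big)+O(\xi),\qquad X=\frac1M\sum_{j\ge t_0}W_jE_2(\bar z_j,0).$$

The variable $X$ is the same for both runs. Suppose $|X|\ge D^{-0.6}$. Since $\Pi_{t_1}M\ge\eta$, we get $\theta=O(\eta^{-1}\log D)$, and $\tilde y_\theta$ has the sign of $X$. By (b) and (c), both runs enter the same quadrant in $O(\eta^{-1}\log D)$ further steps. The perturbed map is a contraction there, so they converge to the same point at the claimed speed.

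**Anti-concentration of $X$.** Since $\partial_yf=0$ on the axis, $X=D^{-1}\sum_k\Psi(\omega_k)+O(\xi^2)$, where

$$\Psi(\omega)=-\omega_2\int\Big[w\cos\tfrac{\omega_2}4\,\sin(\omega_1z)+(1-w)\cos\tfrac{3\omega_2}2\,\sin\big(\omega_1(z-\tfrac52)\big)\Big]\,d\pi(z).$$

Here $\pi$ puts mass $W_j/(Mf(\bar z_j,0))$ at $\bar z_j$. It is a deterministic positive measure on $[0,\frac52]$ with total mass in $[1,C]$. The variable $\Psi(\omega)$ has mean zero and is bounded by $C\|\omega\|$.

The function $\Psi$ cannot vanish identically. If it did, linear independence of the two cosines and differentiation at $\omega_1=0$ would give $\int z\,d\pi=\int(z-\frac52)\,d\pi=0$, which is impossible. The admissible pairs $(w,\pi)$ lie in a weakly compact set, so $\operatorname{Var}\Psi\ge c$ uniformly in $D$ and $\eta$. The Berry–Esseen theorem now gives $\Pr(|X|<D^{-0.6})=o(1)$, which proves item 3. ∎
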